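# The Price of Consistency in Structured Prediction with a Max-Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

The structural SVM accesses the output space only through a max-oracle and needs about one call per example, but it is inconsistent. Max-min margin Markov networks (M⁴N) learn at rate $n^{-1/2}$ when the Bayes predictor has small RKHS norm, but they are trained with a projection oracle. We ask how many max-oracle calls this guarantee costs for an arbitrary learner. Suppose the Bayes predictor has norm at most $B$, and allow $n$ samples, $N$ calls in training and $N'\le N/B^2$ calls per prediction. When $\log(n+N)\lesssim B^2\le n$, we prove that the minimax excess risk has order

$$\frac{B}{\sqrt n}+\frac{\sqrt B}{N^{1/4}}+\frac1{\sqrt{N'}}.$$

The statistical rate therefore requires order $n^2/B^2$ calls, and a constant number of calls per example gives only the rate $n^{-1/4}$. A stochastic gradient implementation of M⁴N attains the bound. The result also holds for the Hamming loss, up to a factor $\sqrt{\log N}$ in the middle term.

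## 1. Introduction

Structured output spaces are too large to enumerate, so generic learning algorithms reach them through a subroutine. The standard one is the *max-oracle*, which returns an output of highest linear score. It is all that the structural SVM (SSVM) requires (Taskar et al., 2004; Tsochantaridis et al., 2005), and a constant number of calls per example minimizes the SSVM objective to statistical accuracy (Lacoste-Julien et al., 2013). However, the SSVM is consistent only for special losses (Nowak-Vila et al., 2022).

Building on Fathony et al. (2018), Nowak-Vila, Bach and Rudi (2020) replaced the max-margin by a max-min margin. Their method, M⁴N, is *direct*: its $n^{-1/2}$ bound assumes that the Bayes predictor is regular, without requiring regular conditional probabilities. They prove this bound for an algorithm that makes $O(n\sqrt n)$ *projections* onto the marginal polytope. Projections are cheap for chains and matchings, but in general a max-oracle may be all that is available. Can any method offer the guarantee of M⁴N at the cost of the SSVM?

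Existing lower bounds do not decide this. Those of Jaggi (2013) and Lan (2013) concern a single optimization problem and reach order $\varepsilon^{-2}$ calls. Bello et al. (2019) bound the number of samples only. Recently, Weibel et al. (2026) proved an $\Omega(T^{3/4})$ regret bound for online learning with a linear oracle; see also Sinha (2026) and Aggarwal (2026). That setting has adversarial losses and no inputs. Its i.i.d. version with linear losses is solved by averaging the sample and making one call.

We show that the answer is no: excess risk $\varepsilon$ takes $B^2/\varepsilon^2$ samples but $B^2/\varepsilon^4$ calls. Our contributions are the following.

- We prove lower bounds on the number of calls in training (Theorem 3.2) and in prediction (Theorem 3.3). They hold for an exact oracle and all randomized learners, whether or not they use a convex surrogate.
- We match them with a max-oracle implementation of M⁴N assembled from known components (Theorem 5.1). This determines the minimax excess risk (Theorem 3.1).
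- In Section 4, we deduce a polynomial separation between learning with projections and learning with a max-oracle.

## 2. Direct Methods and Their Oracles

### 2.1. Structured Prediction Setting

Let $\mathcal Y$ be a finite output space with an injective embedding $\varphi:\mathcal Y\to\mathbb R^k$ such that $\|\varphi(y)\|_2=1$. Write $\mathcal M=\operatorname{hull}(\varphi(\mathcal Y))$. The loss and the risk under a distribution $\rho$ are

$$L(y,y')=\varphi(y)^\top A\varphi(y')+\text{const},\qquad \mathcal E(f)=\mathbb E_{(x,y)\sim\rho}L(f(x),y),$$

where $A$ has operator norm at most one. Given input features $\Phi(x)$ of norm at most one, let $\mathcal G$ be the RKHS of maps $x\mapsto W\Phi(x)\in\mathbb R^k$, with the Hilbert–Schmidt norm. We call $(\mathcal Y,\rho)$ a *$B$-instance* if some Bayes predictor $f^\star$ satisfies $\|\varphi(f^\star)\|_{\mathcal G}\le B$. This norm governs Theorem 3.4 of Nowak-Vila et al. (2020).

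**Example 2.1 (Squared and Hamming losses).** The squared loss $\frac14\|\varphi(y)-\varphi(y')\|_2^2$ has $A=-I/2$. If $\mathcal Y\subseteq\{\pm1\}^k$ and $\varphi(y)=y/\sqrt k$, it is the normalized Hamming loss.

### 2.2. Learning with a Max-Oracle

The max-oracle is

$$\mathcal O_{\max}(v)=\operatorname*{arg\,max}_{\mu\in\varphi(\mathcal Y)}v^\top\mu,$$

with ties resolved in favor of the lexicographically largest vector. Argmax decoding and loss-augmented inference are each one call.

**Definition 2.2 (Learner).** An *$(n,N,N')$-learner* knows $k,A,\Phi$ and $B$. It receives $n\ge1$ independent pairs $(x_i,\varphi(y_i))$ and makes at most $N$ adaptive calls. It then receives a test input $x$, makes at most $N'$ further calls, and returns $\hat f(x)\in\mathcal Y$. It may be randomized and may perform arbitrary measurable computations.

Let $\Delta(n,N,N')$ be the infimum over learners of the worst value of $\mathbb E\,\mathcal E(\hat f)-\mathcal E(f^\star)$. The worst case is over all $k$, all $\Phi$, and all $B$-instances with the squared loss. Define $\Delta_{\rm Ham}\le\Delta$ in the same way for the Hamming loss.

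## 3. Oracle Complexity of Consistency

### 3.1. Minimax Excess Risk

The symbols $\gtrsim$ and $\asymp$ hide absolute constants.

**Theorem 3.1 (Minimax excess risk).** *Let $B\ge16$, $40\log(n+N)\le B^2\le n$ and $2\le N'\le N/B^2$. Then*

$$\Delta(n,N,N')\asymp\frac B{\sqrt n}+\frac{\sqrt B}{N^{1/4}}+\frac1{\sqrt{N'}}.$$

*The same holds for $\Delta_{\rm Ham}$, with the middle term of the lower bound divided by $\sqrt{\log N}$.*

The first term is classical. The other two come from the following results.

### 3.2. Calls in Training

**Theorem 3.2 (Training lower bound).** *Let $B\ge16$ and $B^2\ge40\log n$. For any $N,N'\ge0$, put $Z=2+N'+N/B^2$. Then*

$$\Delta(n,N,N')\gtrsim Z^{-1/4},\qquad \Delta_{\rm Ham}(n,N,N')\gtrsim\frac{Z^{-1/4}}{\sqrt{\log Z}}.$$

*The hard instances have a unique Bayes predictor, and $k$ is polynomial in $B,N,N'$.*

The bound does not improve with $n$. Even a sample of size exponential in $B^2$ cannot replace the oracle calls.

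*Sketch of the proof.* At each input, the Bayes output competes with $K$ families of *decoys*, all suboptimal by order $K^{-1/2}$. Each family is attached to a random *hint*, whose correlation with the Bayes output has order $1/K$.

The families are cut out of a hypercube by linear constraints with two properties. Some decoy outscores the Bayes output on every query the learner manages to form, and the winning decoy depends on at most one new hint. Both properties persist until order $K^2$ hints have been collected. A predictor of norm $B$ can encode order $B^2$ independent copies of this problem. The full proof is in Appendix B.

### 3.3. Calls in Prediction

**Theorem 3.3 (Prediction lower bound).** *Let $B\ge16$ and $B^2\ge40\log(n+N)$. Then*

$$\Delta_{\rm Ham}(n,N,N')\gtrsim(N'+1)^{-1/2},$$

*again with $k$ polynomial in $B,N,N'$.*

The bound of Nowak-Vila et al. (2020) for argmax decoding contains a constant that depends on the loss and the output space. Taking $N'=1$ shows that some such dependence is unavoidable for every one-call decoder.

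## 4. Comparison with Structural SVM and Projection Oracles

**The budget of the SSVM.** With $N\asymp n$, Theorem 3.1 gives error at least of order $\sqrt B\,n^{-1/4}$. To reach $B/\sqrt n$, a learner needs order $n/B^2$ calls per example. Caching and warm starts are covered by Definition 2.2, so they cannot reduce this worst-case cost.

**Plug-in classifiers.** The quadratic surrogate (Ciliberto et al., 2016) makes no call in training and one in prediction. Its $n^{-1/4}$ bound assumes that $x\mapsto\mathbb E[\varphi(y)\mid x]$ has small norm. The cost in Theorem 3.2 thus comes from assuming regularity of $f^\star$ alone.

**Projections.** In the regime of Theorem 3.1, training to error $\varepsilon$ takes order $B^2/\varepsilon^4$ max-oracle calls. In contrast, $O(B^2/\varepsilon^3)$ Euclidean projections onto $\mathcal M$ suffice (Appendix D).

## 5. Algorithm

Put $F_v(\nu,\mu)=\nu^\top A\mu+v^\top\mu$. The max-min loss is

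$$S(v,y)=\max_{\mu\in\mathcal M}\min_{\nu\in\mathcal M}F_v(\nu,\mu)-v^\top\varphi(y).$$

### 5.1. Computation of the Max-Min Oracle

We solve this game by the decomposition method of Cox et al. (2017). Let $\Pi$ be the projection onto the Euclidean unit ball, $\gamma=1/(2\sqrt K)$ and $p_1=q_1=0$. For $s=1,\dots,K$, compute

$$\begin{aligned}\mu_s&=\mathcal O_{\max}(v+A^\top p_s),& p_{s+1}&=\Pi\big(p_s-\gamma A(\mu_s-q_s)\big),\\ \nu_s&=\mathcal O_{\max}(-Aq_s),& q_{s+1}&=\Pi\big(q_s-\gamma A^\top(p_s-\nu_s)\big).\end{aligned}\tag{1}$$

Write $\bar\mu(v)$ and $\bar\nu(v)$ for the averages of the $\mu_s$ and $\nu_s$.

### 5.2. Statistical Analysis of the Algorithm

Start from $g_1=0$ and, for $t=1,\dots,T\le n$, set

$$g_{t+1}=g_t-\frac{B}{2\sqrt T}\big(\bar\mu(g_t(x_t))-\varphi(y_t)\big)\otimes\Phi(x_t).$$

To predict at $x$, draw $t\in[T]$ and $s\in[K]$ uniformly, run (1) with $v=g_t(x)$, and return the output embedded as $\nu_s$. Predicting with the minimizing player's strategy is due to Fathony et al. (2018). Cao et al. (2025) show that such randomized decoding has comparison constant one.

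**Theorem 5.1 (Generalization bound of the algorithm).** *The algorithm makes $2TK$ calls in training and $2K$ per prediction. For every loss of Section 2.1 and every $B$-instance,*

$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f^\star)\le\frac{2B}{\sqrt T}+\frac4{\sqrt K}.$$

## 6. Conclusion

With only a max-oracle, solving a fresh game for every example is optimal in the worst case, and no direct method is as cheap as the SSVM. These are black-box bounds in high dimension. They do not apply to a fixed, known polytope such as that of chains or matchings. We have not determined the rate when $N'>N/B^2$ or $B^2\ll\log(n+N)$, nor whether the logarithm for the Hamming loss is necessary.

## Organization of the Appendix

- **A.** Notation and a frame shared by both lower bounds.
- **B.** Calls in training. Here Theorem 3.2 is proved.
- **C.** Calls in prediction. Here Theorem 3.3 is proved.
- **D.** Analysis of the algorithm. Here Theorems 5.1 and 3.1 are proved.

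## A. Notation and Common Frame

On $\mathbb R^m$ we use the *normalized* quantities $\langle a,b\rangle=a^\top b/m$ and $\|a\|=\langle a,a\rangle^{1/2}$. Products, signs and absolute values of vectors are taken coordinatewise.

Two standard ideas are used throughout. We hide information in random high-dimensional vectors, as in Woodworth and Srebro (2016). We control adaptivity by a union bound over short transcripts, as in Dwork et al. (2015).

### A.1. The Frame

**Inputs.** Let $B\ge16$ and $d=\lfloor B^2/2\rfloor$. A Hamming ball of radius $d/4$ covers at most a fraction $e^{-d/8}$ of $\{\pm1\}^d$. Greedy selection therefore gives a set $\mathcal X$ of $d\lfloor e^{d/8}/d\rfloor\ge e^{d/8}/2$ strings at mutual distance at least $d/4$. In particular,

$$s^2/|\mathcal X|\le2e^{1/8-B^2/80}<1/10\qquad\text{for }0\le s\le e^{B^2/40}.\tag{2}$$

Inputs are uniform on $\mathcal X$. Split $\mathcal X$ into $d$ equal groups and let $j(x)$ be the group of $x$. Set $\Phi(x)=(x/\sqrt d,\delta_{j(x)})/\sqrt2$, where $\delta_j$ is the $j$-th basis vector of $\mathbb R^d$.

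**Outputs.** Let $m$ be a multiple of $6d$. An output is a pair $(a,z)$, consisting of a *tag* $a\in\{\pm1\}^m$ and a *payload* $z\in\mathbb R^m$ with $\|z\|=1$. It is embedded as $(a,z)/\sqrt{2m}$, so the squared loss is

$$\tfrac12-\tfrac14\big(\langle a,a'\rangle+\langle z,z'\rangle\big).$$

Let $a_x$ be $x$ repeated $m/d$ times. Let $\mathcal T$ consist of the strings obtained from some $a_x$ by negating one of its three consecutive thirds.

Fix a finite set $\mathcal Q$ of payloads. An instance is specified by:

- *targets* $w_1,\dots,w_d\in\{\pm1\}^m$;
- *decoy sets* $D_x\subseteq\{\pm1\}^m$;
- *costs* $b_x^1,b_x^2\in-\operatorname{hull}(\mathcal Q)$ of norm at most $1/24$, whose average is denoted $b_x$.

Its output space is

$$\mathcal Y=(\mathcal T\times\mathcal Q)\ \cup\ \bigcup_{x\in\mathcal X}\{a_x\}\times\big(D_x\cup\{w_{j(x)}\}\big).$$

**Labels.** Given $x$, the tag of the label is $a_x$ with a uniformly chosen third negated. For its payload, draw $r\in\{1,2\}$ uniformly and then an element of $\mathcal Q$ with mean $-b_x^r$. This last draw is a fixed measurable function of $b_x^r$ and an independent seed.

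**Lemma A.1.** *Suppose $\langle z-w_{j(x)},b_x\rangle\ge0$ for all $x$ and $z\in D_x$. Then this is a $B$-instance with $f^\star(x)=(a_x,w_{j(x)})$. At $x$, the output $(a_x,z)$ has excess conditional risk $\frac14\langle z-w_{j(x)},b_x\rangle$. Every output with another tag has excess conditional risk at least $1/48$.*

*Proof.* The label has conditional mean $(a_x/3,-b_x)$, which gives the formula. Every other tag satisfies $\langle a,a_x\rangle\le1/2$, and $|\langle z-w_{j(x)},b_x\rangle|\le1/12$ for every payload. The excess is then at least $\frac14(\frac16-\frac1{12})$. Finally, $\varphi(f^\star(x))=W\Phi(x)$ for a matrix $W$ with $2d\le B^2$ columns of Euclidean norm one. ∎

### A.2. Conventions and a Tail Bound

Since $\mathcal O_{\max}(\varphi(y))=\varphi(y)$ for $y\in\mathcal Y$, we may assume that the prediction is the answer to one extra call. A run then has at most $N_+=N+N'+1$ calls. We extend the learner arbitrarily to histories that cannot occur.

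All outputs lie in the fixed finite set $\{\pm1\}^m\times(\{\pm1\}^m\cup\mathcal Q)$. Adding $(\delta,\delta^2,\dots,\delta^{2m})$ to a query, for small enough $\delta>0$, preserves its answer and makes all scores on this set distinct. We assume this has been done. In particular, the payload part of a query has no zero entry.

The next lemma is a form of the Chernoff bound. For $0<\eta<1/2$, put

$$\mathcal C_\eta(\bar w)=\{q\in[-1,1]^m:\|q-\bar w\|\le\eta\}.$$

**Lemma A.2.** *Let $w\in\{\pm1\}^m$ have independent coordinates and mean $\bar w\in[-\frac12,\frac12]^m$. If $u$ is fixed and has no zero entry, then*

$$\mathbb P\Big(u^\top w\ge\max_{q\in\mathcal C_\eta(\bar w)}u^\top q\Big)\le e^{-\eta^2m/2}.$$

*Proof.* Suppose the event has probability $P>0$. Let $q$ be the conditional mean of $w$ on it, and let $\lambda=q-\bar w$. Jensen's inequality and Hoeffding's lemma give

$$Pe^{\lambda^\top\lambda}\le\mathbb Ee^{\lambda^\top(w-\bar w)}\le e^{\lambda^\top\lambda/2}.$$

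It remains to show $\|\lambda\|\ge\eta$. Otherwise $q$ is not a vertex of the cube, because vertices are at distance at least $1/2$ from $\bar w$. Slightly moving a fractional coordinate then increases $u^\top q$ within $\mathcal C_\eta(\bar w)$. But $u^\top q$ is already at least the maximum over that set. ∎

## B. Calls in Training

### B.1. The Random Instance

Let $K=\lceil50\sqrt Z\rceil$ and $\eta=10^{-4}/K$. Independently for each group $j$, draw $\omega_j$ uniformly in $\{\pm1\}^m$. Obtain the target $w_j$ by flipping each coordinate of $\omega_j$ independently with probability $1/4$, so that $\mathbb E[w_j\mid\omega_j]=\omega_j/2$.

For each $x$, draw independent standard Gaussian vectors $c_x^1,c_x^2,\xi_{x1},\dots,\xi_{xK}\in\mathbb R^m$. Define the *hints*

$$e_{xl}=10\,\xi_{xl}+\frac{c_x^1+c_x^2}{\sqrt K}+\frac{2\,\omega_{j(x)}}K.$$

Let $D_x=\bigcup_lD_{xl}$, where $D_{xl}$ consists of the $z\in\{\pm1\}^m$ such that

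$$|\langle z,e_{xl'}\rangle-1(l'=l)|\le\frac1{4K}\qquad(l'\in[K]),\tag{3}$$

$$-\frac1{400}\le\sqrt K\langle z,c_x^r\rangle\le\frac1{50}\qquad(r=1,2),\tag{4}$$

$$\sqrt K\langle z,c_x^1+c_x^2\rangle\ge\frac1{400}.\tag{5}$$

For $I\subseteq[K]$, the *relaxed set* $D_{xl}(I)\supseteq D_{xl}$ imposes only (3) for $l'\in I$ and (4) for $r=1$.

Let $\Lambda=\sqrt{2\log(2/\eta)}$, and let $\tilde c$ denote $c$ clipped coordinatewise to $[-\Lambda,\Lambda]$. Set $b_x^r=\tau\tilde c_x^r$ if $\|c_x^r\|\le2$, and $b_x^r=0$ otherwise. The two losses differ only in the following choices.

- For the squared loss, $\tau=1/48$, and $\mathcal Q$ is a finite set of unit payloads whose hull contains the ball of radius $1/24$.
- For the Hamming loss, $\tau=1/(48\Lambda)$ and $\mathcal Q=\{\pm1\}^m$.

**A regularity event.** Put $\beta=\sqrt{\pi/2}/5<1/2$ and

$$\chi_{xl}=\operatorname{sign}\xi_{xl}-\frac1K\sum_{l'}\operatorname{sign}\xi_{xl'},\qquad p_{xl}=\frac{\omega_{j(x)}+\beta\chi_{xl}}2.$$

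A standard Gaussian has mean absolute value $\sqrt{2/\pi}$, so

$$\mathbb E\langle p_{xl},e_{xl'}\rangle=\tfrac1K+\big(1(l=l')-\tfrac1K\big)=1(l=l').$$

Let $E$ be the event that, for all indices,

$$\|c_x^r\|\le2,\qquad\|e_{xl}\|\le11,\qquad\langle|c_x^r-\tilde c_x^r|,\mathbf 1\rangle\le\eta,$$

$$|\langle p_{xl},e_{xl'}\rangle-1(l=l')|\le\eta,\qquad|\langle p_{xl},c_x^r\rangle|\le\eta,\qquad|\langle w_{j(x)},c_x^r\rangle|\le\eta.$$

The clipping error has mean at most $e^{-\Lambda^2/2}=\eta/2$. After squaring the norms, each condition concerns an average of $m$ i.i.d. variables with bounded subexponential norm, and allows a deviation of at least $\eta/2$. Bernstein's inequality gives

$$\mathbb P(E^c)=O(|\mathcal X|K^2)\,e^{-\Omega(\eta^2m)}.$$

On $E$, constraint (5) implies that every $z\in D_x$ satisfies

$$\tfrac14\langle z-w_{j(x)},b_x\rangle\ge\frac\tau8\Big(\frac1{400\sqrt K}-6\eta\Big)\ge\frac{\tau}{4000\sqrt K}.\tag{6}$$

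Here $2\eta$ accounts for the target and $4\eta$ for clipping. By Lemma A.1, on $E$ we have a $B$-instance with a unique Bayes predictor.

### B.2. Relaxed Decoys Cover the Mean of the Target

**Lemma B.1.** *Assume $E$ and $m\ge4(K+1)/\eta^2$. For every $x$, $u\in\mathbb R^m$ and $q\in\mathcal C_\eta(\omega_{j(x)}/2)$, there are $l$ and $z\in D_{xl}([K])$ with $u^\top z\ge u^\top q$.*

*Proof.* The points $q_l=q+\beta(1-|q|)\chi_{xl}$ lie in $[-1,1]^m$, because $\beta|\chi_{xl}|\le1$. They average to $q$, so some $l$ has $u^\top q_l\ge u^\top q$. Replacing $q$ by $\omega_{j(x)}/2$ in their definition gives $p_{xl}$, and hence $\|q_l-p_{xl}\|\le2\eta$.

Maximize $u$ over the points of $[-1,1]^m$ that have the same inner products as $q_l$ with $e_{x1},\dots,e_{xK},c_x^1$. An extreme maximizer has at most $K+1$ fractional coordinates. Round these toward $\operatorname{sign}u$ to obtain $z$. This does not decrease the score, and it moves the point by at most $2\sqrt{(K+1)/m}\le\eta$. By Cauchy–Schwarz and $E$,

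$$|\langle z,e_{xl'}\rangle-1(l'=l)|\le\eta+3\cdot11\eta<\frac1{4K},\qquad|\langle z,c_x^1\rangle|\le\eta+3\cdot2\eta<\frac1{400\sqrt K}.\qquad∎$$

### B.3. Unrevealed Constraints Are Satisfied

Fix a group $j$ and write $\omega=\omega_j$. Take deterministic sets $I_x\subseteq[K]$ for the inputs $x$ of this group. Let $\mathcal F$ be generated by all variables of the other groups, together with the vectors $c_x^1$ and $(e_{xl})_{l\in I_x}$ of group $j$.

**Lemma B.2.** *Assume $\sum_x|I_x|\le K^2/25$. Fix $x$ in group $j$ and $l\in I_x$. If $z\in\{\pm1\}^m$ is $\mathcal F$-measurable, then*

$$\mathbb P\big(z\in D_{xl}(I_x)\setminus D_{xl}\big)\le(2K+1)e^{-\eta^2m/204}.$$

*Proof.* The $m$ coordinates of the construction remain independent given $\mathcal F$. We split the proof into three steps.

**1st step. Little is known about $\omega$.** In coordinate $i$, collect the revealed hints of the group, each minus its known term $c^1/\sqrt K$, into a vector $o$. Given $\omega_i$, it is Gaussian with mean $\omega_ih$, where $h=(2/K)\mathbf 1$, and covariance $\Sigma\succeq100I$. Therefore $\hat\omega=\mathbb E[\omega\mid\mathcal F]$ satisfies

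$$\hat\omega_i=\tanh(h^\top\Sigma^{-1}o).$$

Given $\omega_i$, the argument of $\tanh$ has law $\mathcal N(\lambda\omega_i,\lambda)$, where $\lambda=h^\top\Sigma^{-1}h\le1/625$. Thus $\mathbb E\hat\omega_i^2\le\lambda+\lambda^2<1/600$. By Hoeffding's inequality, $\|\hat\omega\|\le1/20$ except with probability $e^{-2m/1200^2}\le e^{-\eta^2m/204}$.

**2nd step. The remaining constraints hold in conditional mean.** Put $\theta=|I_x|/K\le1$ and $\hat c=\mathbb E[c_x^2\mid\mathcal F]$. Gaussian regression given $\omega$, followed by averaging over $\omega$, yields

$$\sqrt K\,\hat c=\frac{\sum_{l'\in I_x}e_{xl'}-\theta\sqrt K\,c_x^1-2\theta\hat\omega}{100+\theta}.$$

Suppose $z\in D_{xl}(I_x)$ and $\|\hat\omega\|\le1/20$. The three terms of the numerator have inner products with $z$ in $[3/4,5/4]$, $[-1/50,1/400]$ and $[-1/10,1/10]$, respectively. Hence

$$0.006\le\sqrt K\langle z,\hat c\rangle\le0.014.\tag{7}$$

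For $l'\notin I_x$ we have $\mathbb E[e_{xl'}\mid\mathcal F]=(c_x^1+\hat c)/\sqrt K+2\hat\omega/K$, so

$$K\,|\langle z,\mathbb E[e_{xl'}\mid\mathcal F]\rangle|\le0.02+0.014+0.1.\tag{8}$$

**3rd step. Concentration.** Let $X$ be $c_x^2$ or one of the $e_{xl'}$ with $l'\notin I_x$. There are at most $K$ choices. Given $\mathcal F$ and $\omega$, the coordinate $X_i$ is Gaussian with variance at most $101$. Its mean is affine in $\omega_i$, with slope at most one in absolute value. Given $\mathcal F$, it is therefore subgaussian with variance proxy $102$, and

$$\mathbb P\big(|\langle z,X-\mathbb E[X\mid\mathcal F]\rangle|>\eta\big)\le2e^{-\eta^2m/204}.$$

Outside these events, (8) gives (3) for $l'\notin I_x$, and (7) gives $\sqrt K\langle z,c_x^2\rangle\in[0.005,0.015]$. The latter implies (4) for $r=2$. Together with (4) for $r=1$, it also implies (5). ∎

### B.4. Each Call Reveals at Most One Hint

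Condition on the learner's seed, the training inputs, the test input $x_0$, and the indices and seeds used to draw the labels. All of these are independent of the instance. Suppose the training inputs are distinct. The construction is symmetric in $c_x^1,c_x^2$ for each $x$, so after renaming we may assume that every training label uses $r=1$.

Put $j=j(x_0)$. Call an output *relevant* if its tag is $a_x$ for some $x$ in group $j$.

**Lemma B.3.** *For some $m$ polynomial in $B,N,N'$, the following has conditional probability at least $9/10$: the event $E$ holds, and each of the first $\lfloor K^2/50\rfloor$ relevant answers is a decoy.*

*Proof.* **1st step. Scripted runs.** A *script* is a sequence of fewer than $N_+$ entries. Each entry is either $\star$ or a pair $(x,l)$ with $x$ in group $j$, and at most $K^2/50$ entries are pairs.

For a fixed script, simulate the learner as follows, starting from $I_x=\emptyset$.

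- At $\star$, answer with the best output that is not relevant.
- At $(x,l)$, add $l$ to $I_x$ and answer with the best element of $\{a_x\}\times D_{xl}(I_x)$. Use a fixed default if that set is empty.

The final sets $I_x$ depend only on the script. The sample and all simulated answers are measurable with respect to the corresponding $\mathcal F$. So is the payload part $u$ of the next query. We require:

(a) $u^\top w_j<\max_{q\in\mathcal C_\eta(\omega_j/2)}u^\top q$.

(b) For every $x$ in group $j$, every $l$, and both $I=I_x\cup\{l\}$ and $I=[K]$, the maximizer of $u$ over $D_{xl}(I)$, if there is one, lies in $D_{xl}$.

Given $\mathcal F$ and $\omega_j$, the target $w_j$ has independent coordinates and mean $\omega_j/2$. Thus Lemma A.2 applies to (a). Lemma B.2 applies to each condition in (b) after enlarging $I_x$ to $I$, because $K^2/50+K\le K^2/25$.

There are at most $(|\mathcal X|K+2)^{N_+}$ scripts. Take $m$ to be a multiple of $6d$ that is a sufficiently large constant times

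$$K^3+K^2N_+\log(|\mathcal X|K).$$

Then Lemma B.1 applies. By a union bound, with probability at least $9/10$, the event $E$ holds and (a) and (b) hold for every script.

**2nd step. The true run follows a script.** Work on this event. Suppose that the true run so far agrees with a scripted run, and consider the next true answer. If it is not relevant, append $\star$.

Otherwise its tag is some $a_x$ in group $j$. By (a) and Lemma B.1, some $D_{xl}([K])$ contains a point that scores strictly more than $w_j$. By (b), so does $D_{xl}$. The answer is therefore a decoy, and its payload maximizes $u$ over some $D_{xl'}$.

By (b) again, this payload is also the maximizer over the larger set $D_{xl'}(I_x\cup\{l'\})$. Appending $(x,l')$ thus reproduces the true answer. The induction continues until the run ends or the allowance of pairs is exhausted. ∎

### B.5. Proof of Theorem 3.2

By (2), the training inputs are distinct with probability at least $9/10$. The group of $x_0$ is uniform and independent of training. By Markov's inequality, with probability at least $7/8$, at most $8N/d$ training answers are relevant. The whole run then has at most

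$$8N/d+N'+1\le50Z\le K^2/50$$

relevant answers.

Combine these facts with Lemma B.3. With probability at least $1/2$, the event $E$ holds and the prediction either is a decoy or has a tag other than $a_{x_0}$. By (6) and Lemma A.1, its excess conditional risk is then at least $\tau/(4000\sqrt K)$. Some instance in $E$ therefore has expected excess risk at least $\tau/(8000\sqrt K)$. Since $K\asymp\sqrt Z$ and $\Lambda\asymp\sqrt{\log Z}$, both bounds follow. ∎

## C. Calls in Prediction

Here the target is hidden behind equally good outputs that are specific to each input. These in turn are hidden behind $K$ families of bad outputs.

**The instance.** Let $K=N'+1$ and $R=1/(8\sqrt K)$. Choose an integer $1/\eta>2$, polynomial in $K$, with $\eta\log(e/\eta)\le R^2/4$. Write $m=2m'$, with $\eta m'$ an integer, and split payloads into two halves. Let $\mathcal B_r(h)$ be the Hamming ball of radius $rm'$ around $h\in\{\pm1\}^{m'}$.

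Draw $w$ and all $h_x,e_{x1},\dots,e_{xK}$ independently and uniformly in $\{\pm1\}^{m'}$. Put

$$c_x=\operatorname{sign}\sum_le_{xl},\qquad H_x=\mathcal B_\eta(h_x)\cup\mathcal B_\eta(-h_x),$$

with $\operatorname{sign}0=0$. In the frame, take $\mathcal Q=\{\pm1\}^m$, all targets equal to $(w,w)$, and $b_x^1=b_x^2=(c_x,-c_x)/24$. Let $D_x$ be the union of the *good* set $\{(h,h):h\in H_x\}$ and the *bad* sets

$$D_{xl}=\mathcal B_R(e_{xl})\times\mathcal B_R(-e_{xl}),\qquad l\in[K].$$

By symmetry and Khintchine's inequality, $\mathbb E\langle c_x,e_{xl}\rangle\ge1/\sqrt{3K}$. Let $E'$ be the event that all these inner products are at least $1/(2\sqrt K)$. By Hoeffding's inequality, it fails with probability at most $|\mathcal X|Ke^{-\Omega(m'/K)}$.

Targets and good payloads are orthogonal to $b_x$. On $E'$, bad payloads satisfy

$$\langle z,b_x\rangle\ge\frac1{24}\Big(\frac1{2\sqrt K}-2R\Big)=\frac1{96\sqrt K}.$$

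Thus Lemma A.1 applies, and bad outputs have excess conditional risk at least $1/(384\sqrt K)$.

**1st step. Good outputs beat the target.** Every $q\in\mathcal C_\eta(0)\subset\mathbb R^{m'}$ is the midpoint of $q_\pm=q\pm(1-|q|)h_x$. These points lie in the cube, within $\ell_1$-distance $2\eta m'$ of $\pm h_x$. As $\eta m'$ is an integer, they lie in the hulls of $\mathcal B_\eta(\pm h_x)$. Hence $\mathcal C_\eta(0)\subseteq\operatorname{hull}(H_x)$ for every $x$.

Let the payload part $(u^1,u^2)$ of a query be independent of $w$. Because scores are distinct, $u^1+u^2$ has no zero entry. By Lemma A.2, except with probability $e^{-\eta^2m'/2}$, every good set contains a payload that scores strictly more than $(w,w)$.

**2nd step. A fresh bad family beats the good set.** Let $u^1$ be independent of $(h_x,e_{xl})$. Put $\delta=e^{-R^2m'/2}$, and let $U$ consist of the $\lceil\delta2^{m'}\rceil$ best strings for $u^1$. Since $|\mathcal B_\eta|\le(e/\eta)^{\eta m'}\le e^{R^2m'/4}$, a union bound gives

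$$\mathbb P(H_x\cap U\ne\emptyset)\le4e^{-R^2m'/4}.$$

Applying McDiarmid's inequality to both tails of the Hamming distance to $U$ gives

$$\frac{|U|}{2^{m'}}\;\mathbb P\big(\mathcal B_R(e_{xl})\cap U=\emptyset\big)\le e^{-R^2m'}.$$

So $\mathcal B_R(e_{xl})$ misses $U$ with probability at most $\delta$. The same argument applies to $u^2$ and $-e_{xl}$. Except with probability $10e^{-R^2m'/4}$, some element of $D_{xl}$ therefore beats every good payload of $x$.

**3rd step. Scripted runs.** Condition on the seeds and inputs, and suppose that $x_0$ is not a training input. Scripts now have entries in $\{\star\}\cup[K]$, with fewer than $K$ entries in $[K]$. At $l$, answer with the best element of $\{a_{x_0}\}\times D_{x_0l}$. At $\star$, answer with the best element of

$$(\mathcal T\times\mathcal Q)\cup\bigcup_{x\ne x_0}\{a_x\}\times D_x.$$

For a fixed script, choose an index $l$ that it does not contain. The next simulated query is independent of $(w,h_{x_0},e_{x_0l})$, so the first two steps apply. There are at most $(K+2)^{N_+}$ scripts. For some $m$ polynomial in $B,N,N'$, with probability at least $9/10$, the event $E'$ holds and both conclusions hold for every script.

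On this event, whenever the true run has followed a script, its next answer is neither a target nor a good output with tag $a_{x_0}$. Hence it is the answer prescribed by one more script entry. By induction, the first $K$ answers with tag $a_{x_0}$ are bad.

**4th step. Conclusion.** By (2), with probability at least $9/10$, the input $x_0$ is not in the sample and $a_{x_0}$ is not the tag of a training answer. Only $K$ calls remain, including the prediction. With probability at least $4/5$, therefore, $E'$ holds and the prediction is bad or has the wrong tag. Some instance in $E'$ has expected excess risk at least $1/(480\sqrt K)$. This proves Theorem 3.3. ∎

## D. Analysis of the Algorithm

We use the standard bound for online gradient descent. Start at zero and take $T$ steps of size $D/(2\sqrt T)$ on linear losses of norm at most $2$. Then the regret against any point of norm at most $D$ is at most $2D\sqrt T$. This holds with or without projection onto the ball of radius $D$.

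**Proof of Theorem 5.1.** For $\nu,\mu\in\mathcal M$, the two calls in (1) give

$$v^\top(\mu-\mu_s)\le p_s^\top A(\mu_s-\mu),\qquad0\le(\nu-\nu_s)^\top Aq_s.$$

Adding these inequalities and expanding,

$$F_v(\nu_s,\mu)-F_v(\nu,\mu_s)\le(p_s-\nu)^\top A(\mu_s-q_s)+(q_s-\mu)^\top A^\top(p_s-\nu_s).$$

The two terms on the right are the instantaneous regrets of $p_s$ and $q_s$. Averaging over $s$ gives

$$F_v(\bar\nu,\mu)-F_v(\nu,\bar\mu)\le4/\sqrt K\qquad\text{for all }\nu,\mu\in\mathcal M.\tag{9}$$

Let $g^\star=-A^\top\varphi(f^\star)$, so that $\|g^\star\|_{\mathcal G}\le B$. Apply (9) with $v=g_t(x_t)$, $\mu=\varphi(y_t)$ and $\nu=\varphi(f^\star(x_t))$:

$$\big(\bar\nu-\varphi(f^\star(x_t))\big)^\top A\varphi(y_t)\le\frac4{\sqrt K}+\big(g_t(x_t)-g^\star(x_t)\big)^\top\big(\bar\mu-\varphi(y_t)\big).$$

By the regret bound, the last terms sum to at most $2B\sqrt T$. Since $g_t$ is independent of $(x_t,y_t)$, the expected average of the left side is $\mathbb E\,\mathcal E(\hat f)-\mathcal E(f^\star)$. ∎

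**Training with projections.** Euclidean Mirror Prox (Nemirovski, 2004) attains (9) with $O(\sqrt K)$ projections onto $\mathcal M$. Use its $\bar\mu$ in training, and keep the $\bar\nu$ of (1) in prediction. A duality gap is the sum of the two players' suboptimalities, so this mixed pair has gap at most $8/\sqrt K$. The same proof gives error $\varepsilon$ with $O(B^2/\varepsilon^3)$ training projections.

**Proof of Theorem 3.1.** For the upper bound, apply Theorem 5.1 with

$$K=\min\{\lfloor N'/2\rfloor,\lceil\sqrt N/B\rceil\},\qquad T=\min\{n,\lfloor N/(2K)\rfloor\},$$

and note that $\lfloor N/(2K)\rfloor\ge B\sqrt N/8$.

For the lower bound, we have $Z\le3N/B^2$, so Theorems 3.2 and 3.3 give the last two terms. The first follows from Assouad's argument. Take $\mathcal Y=\{\pm1\}$ and $D=\lfloor B^2\rfloor$ equally likely inputs with orthonormal features. Let

$$\mathbb P(y=\sigma_x\mid x)=\frac{1+\alpha}2,\qquad\alpha=\frac13\sqrt{D/n},$$

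with $\sigma$ uniform in $\{\pm1\}^D$. These are $B$-instances that share the same oracle. Flipping one $\sigma_x$ changes the law of the sample by a Kullback–Leibler divergence of at most $3\alpha^2n/D=1/3$. By Pinsker's inequality, each $\sigma_x$ is mispredicted with probability at least $1/4$. The excess risk is therefore at least $\alpha/4\gtrsim B/\sqrt n$.

The largest of the three lower bounds is at least one third of their sum. ∎
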